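# Uniqueness for Four-Dimensional Variational Data Assimilation with Singular Models and Arbitrary Initial Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly constrained variational data assimilation in discrete time is considered, with the usual quadratic error terms. The minimizer is known to be unique for almost every initial condition if the Jacobian of the model is invertible everywhere. This result is improved in two directions. First, for $C^2$ models and observation functions, invertibility almost everywhere is shown to suffice. For autonomous analytic models this condition is also necessary, if all observation functions are to be allowed. Second, the exceptional initial conditions are removed for generic observation functions. Suppose that $p$ quantities are observed at each time, and that the model is smooth and collapses fewer than $p$ dimensions per step, in a sense made precise below. Then for a prevalent observation function, every initial condition and all positive definite weights, the minimizer is unique and nondegenerate for all data outside a closed set of codimension at least one. One scalar observable therefore suffices for smooth local diffeomorphisms and for finite-to-one analytic models. Examples show that both the dimension condition and the codimension are sharp.

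**Key words.** data assimilation, optimal control, uniqueness, transversality, prevalence

**AMS subject classifications.** 37N35, 49K40, 86A22, 93C55

## 1. Introduction

Variational data assimilation estimates the trajectory of a dynamical system by balancing two errors, one against the model and one against the observations. If the model is nonlinear, the resulting cost function is usually not convex. It is then unclear whether the estimate is well defined, since the global minimum might be attained more than once.

The closest earlier work is that of Bröcker [6]. For models whose Jacobian is nowhere singular, he related uniqueness to differentiability of the value function and deduced uniqueness for Lebesgue almost every initial condition. A continuous time counterpart is given in [7]. In optimal control, semiconcavity shows that such exceptional sets are rectifiable [8], and Bressan, Mazzola, and Nguyen [5] describe them more precisely for generic terminal costs in continuous time.

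Two difficulties remain. First, simple discretized models do have singular Jacobians (see section 5). Second, the initial condition may be prescribed, or lie on an attractor, or come from an earlier assimilation cycle, so that it need not avoid a given null set.

The second difficulty suggests exploiting the noise in the observations instead. Uniqueness for almost all data has been studied for nonconvex problems by Durand and Nikolova [10] and by Cox [9]. Their results on regularized least squares assume an injective observation operator. If the state is only partially observed, differentiating with respect to the data shows merely that all minimizers have the same observed part. The main task of this paper is to determine the unobserved part as well.

To state the problem, let $E=\mathbb R^d$, let $f_k:E\to E$, $k\geq1$, be the *model*, and let $h:E\to\mathbb R^p$ be the *observation function*. Fix a window length $n$ and put $N=np$. The *data* are $\mathbf y=(y_1,\dots,y_n)\in\mathbb R^N$. The *parameter*
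$$\theta=(\xi,B_1,\dots,B_n,G_1,\dots,G_n)$$
consists of an initial condition $\xi\in E$ and symmetric positive definite weight matrices.

**Problem 1 (WC-4DVar).** *Minimize*
$$A(\mathbf x)=S(\mathbf x)+\frac12\sum_{k=1}^n\bigl(h(x_k)-y_k\bigr)^TG_k\bigl(h(x_k)-y_k\bigr),\qquad S(\mathbf x)=\frac12\sum_{k=1}^nu_k^TB_ku_k,\tag{1}$$
*over $\mathbf x=(x_1,\dots,x_n)\in E^n$, where $u_k=x_k-f_k(x_{k-1})$ and $x_0=\xi$.*

Section 2 contains the hypothesis on the model and some basic facts. In section 3 the observation function and the data are fixed. For $C^2$ mappings, we prove uniqueness for almost all $\xi$ provided that $\det Df_k\neq0$ almost everywhere (Theorem 3.2). For autonomous analytic models this condition is exact (Theorem 3.3).

The main result, Theorem 4.1, is proved in section 4. For smooth models satisfying Hypothesis 1 below and for prevalent $h$, it gives uniqueness and nondegeneracy for **every** $\theta$, outside a closed set of data of dimension at most $N-1$. Section 5 shows that the bound in Hypothesis 1 and the dimension $N-1$ are optimal, and that some $h$ must be excluded. Section 6 discusses cycling and background errors. Our theorems require more smoothness than the $C^1$ assumptions of [6], and they concern the cost (1) only.

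Theorem 4.1 is in the spirit of the embedding theorems of Takens [16] and of Sauer, Yorke, and Casdagli [14], and we borrow the use of polynomial perturbations of $h$ from the latter. It does not follow from an embedding, however. Because of the model error, trajectories have $nd$ degrees of freedom, whereas there are only $np$ data. Genericity that is uniform over a finite dimensional family of variational problems was obtained for Lagrangian systems, by other methods, by Bernard and Contreras [3].

## 2. Hypotheses and existence of solutions

Smooth means $C^\infty$, and submanifolds are smooth and embedded. The following hypothesis is used only from section 4 onward.

**Hypothesis 1.** *The mappings $f_k$ are smooth. For each $k\ge2$, the space $E$ is a union of countably many submanifolds $M$ such that*
$$\dim\bigl(T_xM\cap\ker Df_k(x)\bigr)\le p-1\qquad\text{for all }x\in M.\tag{2}$$

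Taking $M=E$, we see that (2) holds if $\operatorname{rank}Df_k>d-p$ everywhere. This includes, for every $p\ge1$, the nonsingular models of [6]. For analytic models it is enough to look at the fibers.

**Proposition 2.1.** *If the $f_k$ are real analytic and no fiber $f_k^{-1}(q)$ contains a submanifold of dimension $p$, then Hypothesis 1 holds.*

*Proof.* The zeros of a nonzero analytic function $\varphi$ on a connected open set are covered by the countably many analytic hypersurfaces
$$\{\partial^\alpha\varphi=0,\ \nabla\partial^\alpha\varphi\ne0\},\tag{3}$$
as one sees by considering a nonvanishing derivative of least order.

We claim that every analytic submanifold is a countable union of analytic submanifolds on which the restriction of $f_k$ has constant rank. In a connected chart, choose a minor of the Jacobian of maximal size among those not vanishing identically. (If there is none, the rank is zero.) The rank is constant where this minor is nonzero. Its zeros are covered by hypersurfaces as in (3), and the claim follows by induction on the dimension.

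Apply the claim to $E$. By the rank theorem, the nonempty fibers of $f_k$ on each piece $M$ are submanifolds of dimension $\dim(T_xM\cap\ker Df_k(x))$. This gives (2). ∎

We need two notions of smallness. The space $C^\infty(E,\mathbb R^p)$ carries the topology of locally uniform convergence of all derivatives, and $\mathcal P_\ell$ denotes its subspace of polynomial mappings of degree at most $\ell$.

**Definition 2.2.** *A subset of a Euclidean space of dimension $s$ is* thin *if it is covered by countably many Lipschitz images of subsets of $\mathbb R^{s-1}$. A subset of $C^\infty(E,\mathbb R^p)$ is* $\ell$-negligible *if it lies in an $F_\sigma$ set $\mathcal X$ such that, for every $h_0$, the set $\{P\in\mathcal P_\ell:h_0+P\in\mathcal X\}$ has Lebesgue measure zero.*

Both classes are closed under countable unions. A thin set has Hausdorff dimension at most $s-1$, and so has measure zero. A closed $\ell$-negligible set has empty interior. Hence the complement of a countable union of negligible sets, even with different $\ell$, is residual. It is also prevalent in the sense of [11].

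Existence of minimizers is proved in [6]. We record it together with a compactness property.

**Proposition 2.3.** *Let the $f_k$ and $h$ be continuous. Then Problem 1 has a minimizer. If $(\theta^i,\mathbf y^i)\to(\theta,\mathbf y)$, then any sequence of corresponding minimizers is bounded, and its limit points are minimizers for $(\theta,\mathbf y)$.*

*Proof.* If $A(\mathbf x)\le A(0)$, then $S(\mathbf x)\le A(0)$. This bounds the $u_k$, and then recursively the $x_k$, locally uniformly in $(\theta,\mathbf y)$. Both statements follow by continuity. ∎

Put $\lambda_k=B_ku_k$ and $r_k=G_k(h(x_k)-y_k)$. For differentiable mappings, the partial gradients $s_k=\nabla_{x_k}S$ are
$$s_k=\lambda_k-Df_{k+1}(x_k)^T\lambda_{k+1}\quad(k<n),\qquad s_n=\lambda_n,\tag{4}$$
and every minimizer satisfies
$$s_k(\mathbf x)+Dh(x_k)^Tr_k=0,\qquad k=1,\dots,n.\tag{5}$$

## 3. Uniqueness for almost all initial conditions

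We begin with a lemma on general least squares problems. Part (a) is a version of Mather's crossing estimate [12], whose role in optimal transport is developed in [2]. Part (b) is the classical bound on the set where a monotone operator is multivalued [1, 17]. The proofs of (b) and (c) use Minty's parametrization [13].

**Lemma 3.1.** *Let $X,Y$ be Euclidean spaces, and let $T:X\to\mathbb R$ and $g:X\to Y$ be $C^2$. Let $\mathcal M(y)$ be the set of global minimizers of $\Psi_y=T+\frac12|g-y|^2$.*

(a) *For every $R$ there is $c>0$ such that, if $x\in\mathcal M(y)$, $x'\in\mathcal M(y')$ and all four points have norm at most $R$, then*
$$\langle g(x')-g(x),y'-y\rangle\ge c\,|Dg(x)^*(y'-y)|^2 .$$

(b) *The set of $y$ for which $g$ takes more than one value on $\mathcal M(y)$ is thin.*

(c) *Fix $\eta\in Y$ and $\gamma\in\mathbb R$. The set of $y$ for which some $x\in\mathcal M(y)$ satisfies $\langle\eta,g(x)\rangle=\gamma$ and $Dg(x)^*\eta\ne0$ is thin.*

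*Proof.* Write $b=y'-y$, $\zeta=g(x')-g(x)$ and $H=Dg(x)$.

(a) The functions $\Psi_{y'}$ and $\Psi_y-\langle g,b\rangle$ differ by a constant. For any $v\in X$, the inequalities $\Psi_{y'}(x')\le\Psi_{y'}(v)$ and $\Psi_y(x)\le\Psi_y(x')$ therefore give
$$\langle\zeta,b\rangle\ge\langle g(v)-g(x),b\rangle-\bigl(\Psi_y(v)-\Psi_y(x)\bigr).$$
Take $v=x+\varepsilon H^*b$ with $0<\varepsilon\le1$. Since $\nabla\Psi_y(x)=0$, Taylor's theorem bounds the right side from below by $(\varepsilon-C_R\varepsilon^2)|H^*b|^2$. Now choose $\varepsilon$ small.

(b) By (a), $\langle z'-z,y'-y\rangle\ge0$ whenever $z$ and $z'$ lie in the convex hulls of $g(\mathcal M(y))$ and $g(\mathcal M(y'))$, respectively. Thus $|y'-y|\le|(y'+z')-(y+z)|$, so $y$ is a Lipschitz function of $y+z$. If the convex hull of $g(\mathcal M(y))$ contains a segment, then $z$ can be chosen so that some coordinate of $y+z$ is rational. Hence $y+z$ lies in one of countably many hyperplanes.

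(c) We may assume $|\eta|=1$. It suffices to consider, for each $R\in\mathbb N$, the pairs $(x,y)$ as in (c) with $|x|,|y|\le R$ and $|Dg(x)^*\eta|\ge1/R$. Let $\pi$ be the orthogonal projection onto $\eta^\perp$. For two such pairs we have $\zeta\in\eta^\perp$, so (a) gives
$$|\pi(b+\zeta)|^2=|\pi b|^2+|\zeta|^2+2\langle\zeta,b\rangle\ge|\pi b|^2+2c|H^*b|^2 .$$
Writing $b=t\eta+\pi b$, we also have $|t|\le R\,(|H^*b|+\|H\|\,|\pi b|)$. Hence $|b|\le C|\pi(b+\zeta)|$, with $C$ depending only on $R$. So $y$ is a Lipschitz function of $\pi(y+g(x))\in\eta^\perp$. ∎

If the Jacobian is singular somewhere, two minimizers may agree initially and separate later, and the derivative of the value function need not detect this. Part (a) allows us to trace such a separation back to the initial time.

**Theorem 3.2.** *Let $f_1,\dots,f_n$ and $h$ be $C^2$, fix the weights and the data, and put*
$$Z=\bigcup_{k=1}^n\{x\in E:\det Df_k(x)=0\}.$$
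*The set $\mathcal N$ of initial conditions with more than one minimizer is covered by a thin set and countably many Lipschitz images of subsets of $Z$. In particular, $\dim_H\mathcal N\le\max\{d-1,\dim_HZ\}$, and $\mathcal N$ has measure zero if $Z$ does.*

*Proof.* Call a subset of $E$ *small* if it has a covering as in the statement. Countable unions and Lipschitz images of small sets are small. So are their preimages under $f_k$, because $E\setminus Z$ is covered by countably many open sets on which $f_k$ has a Lipschitz inverse.

For $q\in E$, consider the *tail problem* of minimizing
$$T_k(x_k,\dots,x_n)+\tfrac12(x_k-q)^TB_k(x_k-q),$$
where $T_k$ is the sum of the observation terms in (1) with index at least $k$ and the model error terms with index greater than $k$. If $\mathbf x$ minimizes $A$, then $(x_k,\dots,x_n)$ solves the tail problem for $q=f_k(x_{k-1})$.

Apply Lemma 3.1 with $g(x_k,\dots,x_n)=x_k$ and the inner product on $Y=E$ given by $B_k$. By (b), the set $\mathcal N_k$ of those $q$ for which $x_k$ is not uniquely determined is thin. Since $g$ is a linear surjection, (a) gives $|q-q'|\le C_R|x_k-x'_k|$ whenever $q,q'$ and the corresponding tail minimizers are bounded by $R$. Consequently, if $W$ is small, then so is
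$$\mathcal R_k(W)=f_k^{-1}\bigl(\{q:\text{some tail minimizer for }q\text{ has }x_k\in W\}\bigr).$$

Suppose that two minimizers for $\xi$ first differ at time $k$. Their common state $x_{k-1}$ lies in $f_k^{-1}(\mathcal N_k)$. Hence $\xi$ lies in the small set $\mathcal R_1\circ\dots\circ\mathcal R_{k-1}(f_k^{-1}(\mathcal N_k))$. ∎

**Theorem 3.3.** *Let $f_k=f$ for all $k$, with $f$ real analytic, and let $p\geq1$. The following are equivalent:*

(i) *$\det Df$ does not vanish identically.*

(ii) *$\mathcal N$ is thin for all $n$, all smooth $h$, all weights and all data.*

(iii) *$\mathcal N$ has measure zero for all $n$, all smooth $h$, all weights and all data.*

*Proof.* Under (i), the set $Z$ is thin by (3), so Theorem 3.2 gives (ii). Clearly (ii) implies (iii).

Suppose that (i) fails, and let $Df$ have maximal rank at $\xi_0$. Put $q_0=f(\xi_0)$. By the rank theorem there is a smooth, compactly supported $\varphi$ with $\nabla\varphi(q_0)\ne0$ and $\varphi\circ f=0$ near $\xi_0$. For small $\varepsilon>0$, the functions $F_\pm(q)=\frac12|q|^2\pm\varepsilon\varphi(q)$ are uniformly convex. Their Legendre transforms $F_\pm^*$ are smooth and differ from $\frac12|x|^2$ by bounded functions.

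Put $x_\pm(q)=q\pm\varepsilon\nabla\varphi(q)$. Choose a smooth $\chi:E\to[0,1]$ equal to $1$ near $x_+(q_0)$ and to $0$ near $x_-(q_0)$, and let $\Lambda=\chi F_+^*+(1-\chi)F_-^*$. For $C$ large,
$$h(x)=\Bigl(\sqrt{2\Lambda(x)-|x|^2+2C},\,0,\dots,0\Bigr)$$
is smooth. With $n=1$, identity weights, $y_1=0$ and $q=f(\xi)$, the cost is
$$A(x)=\Lambda(x)-q^Tx+\tfrac12|q|^2+C.$$
For $\xi$ near $\xi_0$ we have $F_\pm(q)=\frac12|q|^2$. Young's inequality then gives $A\ge C$, with equality at both points $x_\pm(q)$. Thus $\mathcal N$ contains a neighborhood of $\xi_0$, and (iii) fails. ∎

## 4. Uniqueness for all initial conditions

Call $(\theta,\mathbf y)$ *regular* if Problem 1 has exactly one minimizer and the Hessian of $A$ is positive definite there. Put
$$m=d+nd(d+1)+\tfrac12np(p+1),\qquad \ell=6n(m+1).$$

**Theorem 4.1.** *Assume Hypothesis 1 and fix $n$. For all $h\in C^\infty(E,\mathbb R^p)$ outside an $\ell$-negligible set, which depends on the model, the following holds.*

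(a) *For every $\theta$, the set of $\mathbf y\in\mathbb R^N$ for which $(\theta,\mathbf y)$ is not regular is closed and thin.*

(b) *The regular pairs form an open set, on which the minimizer and the minimal cost are smooth functions of $(\theta,\mathbf y)$.*

*In particular, for a residual and prevalent set of $h$, these statements hold for all $n$ simultaneously.*

We will describe each way in which regularity can fail by a system of equations whose solutions form a set of dimension at most $N-1$. There are two obstacles. A perturbation of $h$ has no effect on equation (5) at times where $r_k=0$. Moreover, a single perturbation has to serve uncountably many $\theta$.

The next lemma deals with the first obstacle, and it is here that (2) enters. For a vector $c$ and a mapping $g$, we write $c\cdot D^2g=\sum_ic^{(i)}D^2g^{(i)}$.

**Lemma 4.2.** *Let $K\subset\{1,\dots,n\}$, and suppose that $s_k(\mathbf x)=0$ for all $k\in K$. Let $T_1,\dots,T_n$ be subspaces of $E$ such that $V_k=T_k\cap\ker Df_{k+1}(x_k)$ has dimension at most $p-1$ whenever $k\in K$ and $k<n$. Then*
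$$\dim\{\mathbf w\in T_1\times\dots\times T_n: Ds_k(\mathbf x)\mathbf w=0\text{ for all }k\in K\}\le d(n-|K|)+(p-1)|K| .$$

*Proof.* Let $\Sigma=D^2S(\mathbf x)$ and $T=T_1\times\dots\times T_n$, and put
$$U=\{\mathbf w:(\Sigma\mathbf w)_k=0\text{ for }k\in K\},\qquad U_0=\{\mathbf w:\Sigma\mathbf w=0,\ w_k=0\text{ for }k\notin K\}.$$
We have to estimate $\dim(U\cap T)$. As $\Sigma$ is symmetric, its block rows and its block columns indexed by $K$ form matrices of the same rank $\rho$. Hence $\dim U=dn-\rho$ and $\dim U_0=d|K|-\rho$, so $U_0$ has codimension $d(n-|K|)$ in $U$. It remains to show that $\dim(U_0\cap T)\le(p-1)|K|$.

Let $\mathbf w\in U_0\cap T$. Put $w_0=0$ and $\mu_k=B_k(w_k-Df_k(x_{k-1})w_{k-1})$. By (4), the equation $\Sigma\mathbf w=0$ reads
$$\mu_n=0,\qquad\mu_k=Df_{k+1}(x_k)^T\mu_{k+1}+\bigl(\lambda_{k+1}\cdot D^2f_{k+1}(x_k)\bigr)w_k\quad(k<n).\tag{6}$$

We first show that $w_n=0$. Let $l$ be the largest element of $\{0,\dots,n\}\setminus K$, so that $w_l=0$. For all $k>l$ we have $s_k=0$, hence $\lambda_k=0$ by (4), and hence $\mu_k=0$ by (6). Thus $w_k=Df_k(x_{k-1})w_{k-1}$ for $k>l$, which gives $w_n=0$.

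Now suppose in addition that $w_k\perp V_k$ for all $k\in K$ with $k<n$. These are at most $(p-1)|K|$ linear conditions, so it suffices to show that they force $\mathbf w=0$. We argue by backward induction, starting from $w_n=\mu_n=0$. If $w_{k+1}=\mu_{k+1}=0$, then $Df_{k+1}(x_k)w_k=0$. For $k\in K$ this means $w_k\in V_k$, so $w_k=0$. For $k\notin K$ we have $w_k=0$ by the definition of $U_0$. In both cases (6) gives $\mu_k=0$. ∎

For the second obstacle we consider more copies of a system than there are parameters. A related counting device appears in Sontag's work on identifiability [15].

Let $\Theta\subset\mathbb R^m$ be open and let $\Omega$ be a manifold. Let $a_1,\dots,a_q:\Omega\to E$, with $q\le2n$, be smooth mappings whose values at each $\omega\in\Omega$ are pairwise distinct. We call these values the *sites* of $\omega$. The list
$$j_h(\omega)=\bigl(h(a_i(\omega)),Dh(a_i(\omega)),D^2h(a_i(\omega))\bigr)_{i=1}^q$$
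belongs to the vector space $\mathcal J$ of all $q$-tuples of possible values, first derivatives and symmetric second derivatives.

A *system* is a smooth mapping $F(\theta,\omega,j)$ from an open set $O\subset\Theta\times\Omega\times\mathcal J$ to a Euclidean space. Given $h$ and $\theta$, its *solutions* are the zeros $\omega$ of
$$F_h(\theta,\omega)=F(\theta,\omega,j_h(\omega)).$$

**Lemma 4.3.** *Suppose that at every zero of $F$, the derivative of $F$ with respect to $(\omega,j)$ has rank at least $\dim\Omega-N+1$. Then for all $h$ outside an $\ell$-negligible set and for every $\theta\in\Theta$, there is a finite set $C\subset E$ such that the solutions with no site in $C$ lie in finitely many submanifolds of $\Omega$ of dimension at most $N-1$.*

*Proof.* Put $\kappa=\dim\Omega-N+1$. There is nothing to prove if $\kappa\le0$. Otherwise, for each choice of $\kappa$ components of $F$, consider the open set on which these components have rank $\kappa$ with respect to $(\omega,j)$. These finitely many sets cover the zeros of $F$. We may therefore assume that $F$ takes values in $\mathbb R^\kappa$ and is a submersion with respect to $(\omega,j)$. The case $q=0$ is then immediate, so let $q\ge1$.

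Let $\mathcal U$ be the open set of tuples $(\theta,(\omega^i,j^i)_{i=0}^m)$ such that each $(\theta,\omega^i,j^i)$ lies in $O$ and all $q(m+1)$ sites are distinct. Define
$$\Phi_h(\theta,\omega^0,\dots,\omega^m)=\bigl(F_h(\theta,\omega^i)\bigr)_{i=0}^m\in\mathbb R^{(m+1)\kappa}$$
wherever the tuple $(\theta,(\omega^i,j_h(\omega^i))_i)$ lies in $\mathcal U$. Let $\mathcal X$ be the set of $h$ for which $0$ is not a regular value of $\Phi_h$.

We show that $\mathcal X$ is $\ell$-negligible. The $h$ for which $\Phi_h$ has a critical zero whose tuple lies in a given compact subset of $\mathcal U$ form a closed set. Hence $\mathcal X$ is $F_\sigma$.

Next, derivatives up to order two at $t$ distinct points can be prescribed by a polynomial of degree at most $3t-1$. Indeed, for each point, take a product of cubes of $t-1$ affine functions, each vanishing at one of the other points and none at the given one, and multiply it by an arbitrary quadratic polynomial. Since $3q(m+1)\le\ell$, it follows that for every $h_0$ the mapping
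$$(P,\omega^0,\dots,\omega^m)\mapsto\bigl(\omega^i,j_{h_0+P}(\omega^i)\bigr)_{i=0}^m,\qquad P\in\mathcal P_\ell,$$
is a submersion wherever the sites are distinct. Therefore $\Phi_{h_0+P}(\theta,\omega^0,\dots,\omega^m)$ is a submersion as a function of all its variables, including $P$. Sard's theorem, applied to the projection of its zero manifold onto $\mathcal P_\ell$, shows that $h_0+P\notin\mathcal X$ for almost all $P$.

Now fix $h\notin\mathcal X$ and any $\theta$. Call a solution $\omega$ *singular* if $D_\omega F_h(\theta,\omega)$ has rank less than $\kappa$. If there were $m+1$ singular solutions with pairwise disjoint sets of sites, they would form a zero of $\Phi_h$ at which
$$\operatorname{rank}D\Phi_h\le m+(m+1)(\kappa-1)<(m+1)\kappa .$$
This is impossible. So a maximal family of singular solutions with pairwise disjoint sets of sites has at most $m$ members. Let $C$ be the set of their sites. By maximality, no solution without a site in $C$ is singular. The nonsingular solutions form a submanifold of dimension $\dim\Omega-\kappa=N-1$. ∎

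*Proof of Theorem 4.1.*

**Step 1: the points where $Dh$ vanishes.** Let $C_h=\{a\in E:Dh(a)=0\}$. For every $h_0$, with $h=h_0+P$, the mappings
$$(P,a)\mapsto Dh(a),\qquad(P,a,a')\mapsto\bigl(Dh(a),Dh(a'),h(a)-h(a')\bigr)\quad(a\ne a')$$
are submersions. As in the preceding proof, for $h$ outside an $\ell$-negligible set, $0$ is a regular value of both mappings with $h$ held fixed. By counting dimensions we may thus assume the following:

* If $p\ge2$, then $C_h$ is empty.
* If $p=1$, then $D^2h$ is invertible on $C_h$, so that $C_h$ is countable, and $h$ is injective on $C_h$.

**Step 2: the basic equations.** We enlarge the parameter $\theta$ by invertible symmetric $d\times d$ matrices $Q_1,\dots,Q_n$, which will stand for Hessians of $h$ at points of $C_h$. The enlarged parameters form an open set $\Theta\subset\mathbb R^m$.

Choose disjoint sets $I,J\subset\{1,\dots,n\}$, with $J=\emptyset$ if $p\ge2$, and put $K=I\cup J$. For $k\in K$ with $k<n$, let $M_k$ be a member of a fixed countable covering provided by Hypothesis 1 for $f_{k+1}$. For all other $k$, let $M_k=E$. There are countably many such choices.

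Put $\mathbf M=M_1\times\dots\times M_n$. Let $\Omega$ consist of all $(\mathbf x,\mathbf r)\in\mathbf M\times\mathbb R^N$ such that $r_k=0$ for $k\in I$, $r_k\ne0$ for $k\notin K$, and the points $x_k$, $k\notin K$, are pairwise distinct. These points are the sites, and the variables in $\mathcal J$ belonging to $x_k$ are denoted by $(z_k,H_k,W_k)$. We have
$$\dim\Omega=\dim\mathbf M+N-p|I|.$$
The *basic equations* are
$$s_k(\mathbf x)=0\quad(k\in K),\qquad s_k(\mathbf x)+H_k^Tr_k=0\quad(k\notin K).\tag{7}$$

At a zero, Lemma 4.2 with $T_k=T_{x_k}M_k$ shows that the first group has rank at least $\dim\mathbf M-d(n-|K|)-(p-1)|K|$ with respect to $\mathbf x\in\mathbf M$. Since $r_k\neq0$ for $k\notin K$, the second group has rank $d(n-|K|)$ with respect to the $H_k$, which do not occur in the first group. Also $(p-1)|K|=(p-1)|I|$. The total rank is therefore at least
$$\dim\mathbf M-(p-1)|I|=\dim\Omega-N+|I|.\tag{8}$$

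**Step 3: three types of systems.** We define countably many systems, independent of $h$, which satisfy the rank condition of Lemma 4.3.

*Type 1 (a vanishing residual).* Take (7) with $I\ne\emptyset$. The rank condition follows from (8).

*Type 2 (a degenerate Hessian).* Let $I=\emptyset$, and put
$$\Delta=\det\bigl(D^2S(\mathbf x)+\operatorname{diag}(\Gamma_1,\dots,\Gamma_n)\bigr),\qquad
\Gamma_k=\begin{cases}H_k^TG_kH_k+r_k\cdot W_k,&k\notin J,\\ r_kQ_k,&k\in J.\end{cases}$$
This is a polynomial in the variables $v=((r_k)_{k\in J},(W_k)_{k\notin J})$, none of which occurs in (7).

Whatever the values of the other variables, it is not the zero polynomial. To see this, choose $v_0$ so that $r_k=1$ for $k\in J$ and $r_k\cdot W_k$ is the identity matrix for $k\notin J$. Then the coefficient of $t^{nd}$ in $\Delta(tv_0)$ is $\prod_{k\in J}\det Q_k\ne0$. Hence at each zero of $\Delta$ there is a multi-index $\alpha$ with
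$$\partial_v^\alpha\Delta=0,\qquad\nabla_v\partial_v^\alpha\Delta\ne0.\tag{9}$$
For each $\alpha$, append the equation in (9) to (7), and let $O$ be the open set defined by the inequality in (9). This raises the rank bound (8) by one, as required.

*Type 3 (a second trajectory).* Let $I=\emptyset$, and choose a nonempty set $L\subset\{1,\dots,n\}\setminus J$. Enlarge $\Omega$ by additional sites $x'_k\in E$, $k\in L$, distinct from one another and from the old sites. Denote their variables in $\mathcal J$ by $(z'_k,H'_k,W'_k)$, and put $x'_k=x_k$ for $k\notin L$. Append to (7) the equations
$$s_k(\mathbf x')+(H'_k)^Tr_k=0,\qquad z'_k-z_k=0\qquad(k\in L).\tag{10}$$
The dimension of $\Omega$ has increased by $d|L|$. Equations (10) have rank $(d+p)|L|$ with respect to the variables $(z'_k,H'_k)$, which do not occur in (7). Since $p|L|\ge1$, the rank condition holds.

We discard the $\ell$-negligible sets that Lemma 4.3 associates with all these systems.

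**Step 4: the exceptional data.** Fix a remaining $h$ and any $\theta$. Apply the conclusion of Lemma 4.3 to every system, and to every choice of $Q_1,\dots,Q_n$ among the identity and the matrices $D^2h(a)$, $a\in C_h$. This gives countably many finite sets and countably many submanifolds of dimension at most $N-1$.

Let $C$ be the union of these finite sets and $C_h$. It is countable. Let $Y_1$ be the union of the images of the submanifolds under the smooth mappings
$$\omega\mapsto\bigl(h(x_k)-G_k^{-1}r_k\bigr)_{k=1}^n.\tag{11}$$
Then $Y_1$ is thin.

Next apply Lemma 3.1 with $T=S$, $g(\mathbf x)=(h(x_k))_{k=1}^n$, and the inner product on $\mathbb R^N$ given by the $G_k$. Use part (b), and use part (c) for each of the countably many linear conditions
$$h^{(i)}(x_k)=h^{(i)}(a)\quad(a\in C),\qquad h^{(i)}(x_k)-h^{(i)}(x_l)=0\quad(l\ne k)$$
on $g(\mathbf x)$. The left sides have nonzero derivative with respect to $\mathbf x$ whenever $Dh^{(i)}(x_k)\ne0$. We obtain a thin set $Y_2$ such that for $\mathbf y\notin Y_2$:

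(A) All minimizers have the same values $h(x_1),\dots,h(x_n)$.

(B) If $\mathbf x$ is a minimizer and $x_k\notin C_h$, then $h(x_k)\notin h(C)$, and $h(x_k)\ne h(x_l)$ for all $l\ne k$.

**Step 5: all other data are regular.** Let $\mathbf y\notin Y_1\cup Y_2$. Let $\mathbf x$ be a minimizer, with residuals $r_k=G_k(h(x_k)-y_k)$. Put
$$J=\{k:x_k\in C_h\},\qquad I=\{k\notin J:r_k=0\}.$$
Choose the $M_k$ so that $x_k\in M_k$. Take $Q_k=D^2h(x_k)$ for $k\in J$, and the identity otherwise.

By (B), the points $x_k$, $k\notin J$, are pairwise distinct and lie outside $C$. By (5), the pair $(\mathbf x,\mathbf r)\in\Omega$ is therefore a solution of (7) with no site in $C$, and (11) maps it to $\mathbf y$. Since $\mathbf y\notin Y_1$, the systems of Type 1 show that $I=\emptyset$.

At this solution, $\Delta=\det D^2A(\mathbf x)$. If this vanished, then $(\mathbf x,\mathbf r)$ would solve a system of Type 2, again contradicting $\mathbf y\notin Y_1$. So the Hessian is nonsingular, and hence positive definite.

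Suppose that $\mathbf x'\ne\mathbf x$ is another minimizer, and let $L=\{k:x'_k\ne x_k\}$. By (A), we have $h(x'_k)=h(x_k)$ for all $k$, so the two minimizers have the same residuals. Let $k\in L$. If one of $x_k,x'_k$ belonged to $C_h\subset C$, then so would the other by (B), contradicting the injectivity of $h$ on $C_h$. So neither does. It follows that $k\notin J$, and (B) gives $x'_k\notin C$ and
$$h(x'_k)\ne h(x'_l)=h(x_l)\qquad\text{for all }l\ne k.$$
Thus the points $x'_k$, $k\in L$, are admissible additional sites. By (5) for $\mathbf x'$, equations (10) hold. We have found a solution of a system of Type 3 with no site in $C$, and so $\mathbf y\in Y_1$. This contradiction shows that $(\theta,\mathbf y)$ is regular.

**Step 6: openness.** Let $(\theta,\mathbf y)$ be regular, with minimizer $\mathbf x$. By the implicit function theorem, $\mathbf x$ has a neighborhood in which each nearby problem has exactly one critical point. This point is nondegenerate and depends smoothly on the parameter and the data. By Proposition 2.3, all minimizers of sufficiently close problems lie in that neighborhood. This proves (b), as well as the closedness in (a).

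The final assertion of the theorem follows by taking the union of the negligible sets over all $n$. ∎

**Corollary 4.4.** *Let the model and $h$ be as in Theorem 4.1.*

(a) *If $(\theta,\mathbf y)$ is random and the conditional law of $\mathbf y$ given $\theta$ has a density, then $(\theta,\mathbf y)$ is almost surely regular, whatever the law of $\theta$.*

(b) *Fix the weights and any $\sigma$-finite Borel measure $\nu$ on $E$. For Lebesgue almost all data, the minimizer is unique for $\nu$-almost all initial conditions.*

*Proof.* The pairs that are not regular form a closed set whose section at each $\theta$ has Lebesgue measure zero. Apply Fubini's theorem. ∎

## 5. Examples

We first give a model to which the new results apply, and then examine the limits of Theorem 4.1. From the second example onward, all weights are identity matrices, and $e_1$ denotes the first unit vector.

**A discretized Lorenz system.** The Euler scheme with step $\tau>0$ gives
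$$f(a,b,c)=\bigl(a+\tau\sigma(b-a),\ b+\tau(\rho a-b-ac),\ c+\tau(ab-\beta c)\bigr).$$
Assume $\sigma>0$, $\tau\sigma\ne1$ and $\tau\beta\ne1$. Then
$$\det Df(0,0,c)=(1-\tau\beta)\bigl[(1-\tau\sigma)(1-\tau)-\tau^2\sigma(\rho-c)\bigr]$$
vanishes for exactly one $c$. So the nonsingularity hypothesis of [6] fails, however small the step, whereas condition (i) of Theorem 3.3 holds.

In the equation $f(a,b,c)=q$, the first component makes $b$ a polynomial of degree one in $a$, and the third makes $c$ a polynomial of degree two. The second is then a cubic equation for $a$. Thus $f$ is at most three-to-one. By Proposition 2.1, Theorem 4.1 applies with a single scalar observable.

**Sharpness of Hypothesis 1.** For $p<d$, the number $p-1$ in (2) cannot be replaced by $p$.

**Proposition 5.1.** *Let $1\le p<d$. There is an autonomous polynomial model satisfying (2) with $p$ in place of $p-1$ such that, for $n=2$ and $\xi=0$, the minimizer is not unique for a nonempty open set of pairs $(h,\mathbf y)$.*

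*Proof.* Write $x=(v,t)\in\mathbb R^{p+1}\times\mathbb R^{d-p-1}$, and let $f(v,t)=(|v|^2e_1,t)$. The nonempty fibers are points and $p$-dimensional spheres, so the first assertion follows from Proposition 2.1 with $p+1$ in place of $p$.

Omitting the first observation term from $A$ leaves
$$\tilde A=\tfrac12|x_1|^2+\tfrac12|x_2-f(x_1)|^2+\tfrac12|h(x_2)-y_2|^2,$$
which depends on $v_1$ only through $|v_1|$. Take $h_0(v,t)=(v^{(1)},\dots,v^{(p)})$ and $\mathbf y^0=(0,2e_1)$. For these choices, minimizing $\tilde A$ over $x_2$ gives
$$\tfrac12|v_1|^2+\tfrac12|t_1|^2+\tfrac14(|v_1|^2-2)^2,$$
which is least exactly when $|v_1|=1$ and $t_1=0$.

For $(h,\mathbf y)$ near $(h_0,\mathbf y^0)$, the minimizers of $\tilde A$ stay in a fixed compact set, as in Proposition 2.3. Hence they have $(|v_1|,t_1)$ close to $(1,0)$. Fix one of them. The two mappings
$$w\mapsto h\Bigl(w,\pm\sqrt{|v_1|^2-|w|^2},\,t_1\Bigr),\qquad w\in\mathbb R^p,\ |w|\le\tfrac12,$$
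are uniformly close to the identity. Since $y_1$ is close to $0$, both take the value $y_1$, by Brouwer's fixed point theorem. This gives two distinct minimizers of $\tilde A$ at which the omitted nonnegative term vanishes. Both minimize $A$. ∎

**Sharpness of the codimension.** The exceptional data in Theorem 4.1 can have dimension exactly $N-1$, and this persists under perturbation of $h$.

**Proposition 5.2.** *Let $d,p,n$ be arbitrary, let $f_k$ be the identity, and let $\xi=0$. For a nonempty open set of $h$, the data with more than one minimizer have positive $(N-1)$-dimensional Hausdorff measure.*

*Proof.* Let $h_0(x)=(x^{(1)})^3e_1$ and $\mathbf y^*=(2e_1,\dots,2e_1)$. For $h_0$ and all data, $\mathbf x=0$ is a critical point of $A$ with the positive definite Hessian $D^2S$. Hence there is an open ball $U$ about $0$ such that, for $h$ near $h_0$ and $|\mathbf y|\le|\mathbf y^*|+1$, the cost has exactly one critical point $\mathbf x(h,\mathbf y)$ in $U$, and this point depends continuously on $(h,\mathbf y)$.

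Near $(h_0,0)$, all minimizers lie in $U$, because they satisfy $S\le A(0)$. Near $(h_0,\mathbf y^*)$, the point $\mathbf x(h,\mathbf y)$ is not a minimizer, because at $(h_0,\mathbf y^*)$ we have $A(e_1,\dots,e_1)=(n+1)/2<2n=A(0)$.

Fix $h$ near $h_0$. For small $\mathbf b\perp\mathbf y^*$, consider the last point $\mathbf y$ on the segment from $\mathbf b$ to $\mathbf b+\mathbf y^*$ at which $\mathbf x(h,\mathbf y)$ is a minimizer. At later points all minimizers lie outside $U$. By Proposition 2.3, there is a second minimizer at $\mathbf y$. The orthogonal projection of the set in question onto $(\mathbf y^*)^\perp$ thus contains a neighborhood of $0$. ∎

**Symmetric observation functions.** Some $h$ must be excluded in Theorem 4.1. Let $d=p=n=1$, $f_1(\xi)=0$ and $h(x)=x^2$. For every $y_1>\frac12$ there are two minimizers, $\pm\sqrt{y_1-1/2}$. The numerical example in [6] rests on the same symmetry. By Theorem 4.1, an arbitrarily small perturbation of $h$ removes this persistent ambiguity for all initial conditions at once.

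**More general running costs.** The theory in [6] is formulated for general running costs $L_k(x,u)$. Some restriction on the coupling between $x$ and $u$ is needed there. Take $d=n=1$, $f_1(x)=x$ and
$$L_1(x,u)=(u-x)^2+(x^2-1)^2\ \ge\ \tfrac12u^2-\tfrac54 .$$
Hypotheses 1–4 of [6] hold, and the cost equals $\xi^2+(x_1^2-1)^2$. The value function $\xi^2$ is smooth, yet there are two minimizers for every $\xi$. This does not affect the results of [6] for the cost (1).

## 6. Discussion of cycling and background error

In cycled assimilation, the initial condition and possibly the weights for each window are computed from earlier observations. Suppose that the model is autonomous, and that the model and $h$ are as in Theorem 4.1. Suppose also that the observational noise in each window is additive, has a density, and is independent of the true states and of the earlier observations. Then Corollary 4.4(a) applies to each window in turn. With probability one, every cycle has a unique and nondegenerate minimizer, whatever measurable rule is used to update $\theta$.

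A quadratic background error can be included by counting the initial time as $k=1$ and taking $f_1$ to be the identity. Then $\xi$ is the background state and $B_1$ its weight. If there is an observation at the initial time, Theorems 3.2 and 4.1 apply as they stand.

If there is none, then $G_1=0$. Theorem 3.2 remains valid, since its proof does not use the definiteness of the $G_k$. Theorem 4.1 does not extend to this case under Hypothesis 1 alone. Indeed, take $d=p=1$, $n=2$, $f_2(x)=x^2$, $\xi=0$, and all other weights equal to one. The cost then has the form of $\tilde A$ in the proof of Proposition 5.1. For all $h$ near the identity and $y_2$ near $2$, its minimizers come in pairs $(\pm x_1,x_2)$ with $|x_1|$ close to $1$.

## References

[1] G. Alberti and L. Ambrosio, *A geometrical approach to monotone functions in $\mathbb R^n$*, Math. Z., 230 (1999), pp. 259–316.

[2] P. Bernard and B. Buffoni, *Optimal mass transportation and Mather theory*, J. Eur. Math. Soc., 9 (2007), pp. 85–121.

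[3] P. Bernard and G. Contreras, *A generic property of families of Lagrangian systems*, Ann. of Math., 167 (2008), pp. 1099–1108.

[4] A. Bressan, M. Mazzola, and K. T. Nguyen, *Generic properties of conjugate points in optimal control problems*, arXiv:2404.02080, 2024.

[5] A. Bressan, M. Mazzola, and K. T. Nguyen, *Generic uniqueness and conjugate points for optimal control problems*, arXiv:2501.10572, 2025; continues [4].

[6] J. Bröcker, *Existence and uniqueness for four-dimensional variational data assimilation in discrete time*, SIAM J. Appl. Dyn. Syst., 16 (2017), pp. 361–374.

[7] J. Bröcker, *Existence and uniqueness for variational data assimilation in continuous time*, arXiv:1805.09269, 2018.

[8] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

[9] G. Cox, *Almost sure uniqueness of a global minimum without convexity*, Ann. Statist., 48 (2020), pp. 584–606.

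[10] S. Durand and M. Nikolova, *Stability of the minimizers of least squares with a non-convex regularization. Part II: Global behavior*, Appl. Math. Optim., 53 (2006), pp. 259–277.

[11] B. R. Hunt, T. Sauer, and J. A. Yorke, *Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc., 27 (1992), pp. 217–238.

[12] J. N. Mather, *Action minimizing invariant measures for positive definite Lagrangian systems*, Math. Z., 207 (1991), pp. 169–207.

[13] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341–346.

[14] T. Sauer, J. A. Yorke, and M. Casdagli, *Embedology*, J. Statist. Phys., 65 (1991), pp. 579–616.

[15] E. D. Sontag, *For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification*, J. Nonlinear Sci., 12 (2002), pp. 553–583.

[16] F. Takens, *Detecting strange attractors in turbulence*, in Dynamical Systems and Turbulence, Lecture Notes in Math. 898, Springer, Berlin, 1981, pp. 366–381.

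[17] L. Zajíček, *On the points of multiplicity of monotone operators*, Comment. Math. Univ. Carolin., 19 (1978), pp. 179–189.
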